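# An Open-Loop Plan with Linear Feedback Is Near-Optimal on Average under Small Input Noise, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical justification for an open-loop plan with linear feedback fixes the state dimension, lets the noise vanish, and requires a smooth value function. We prove a guarantee that holds at a fixed small noise level in every dimension, without convexity or weak coupling. We consider finite-horizon problems with nonlinear drift, a constant input matrix, quadratic control cost and input noise of size $\epsilon$, whose first three derivatives are bounded coordinate by coordinate. A plan with linear feedback then loses $O(\epsilon^{8/3}\log^{1/3}(1/\epsilon))$ per coordinate against the optimal nonlinear policy, on average over any initial density with bounded variation per coordinate. The exponent $8/3$ is optimal for this class. In general the feedback acts on the measured disturbance. With one actuator per coordinate it is ordinary state feedback, and on a network its range can be taken independent of the network size. The plan is a global near-minimizer of the noiseless cost plus a Riccati correction. The correction cannot be dropped: in large dimension, the noiseless optimum can lose order $\epsilon^2$ per coordinate, even with continuous exact replanning.

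## I. Introduction

An optimal feedback law is a function of the whole state, and for a large nonlinear system it is generally too complex to compute or store. Wang, Parunandi, Sharma, Goyal and Chakravorty [1] propose to search instead over an open-loop plan and a linear gain. Their method, D2C, chooses the plan for the noiseless system and then derives the gain from it. They support this with an $O(\epsilon^4)$ decoupling principle and apply it to an Allen–Cahn model with 400 states.

That principle concerns the limit $\epsilon\to0$ for one fixed system. In a sufficiently large system with a given noise level, some coordinates stray far from the plan. A nonconvex cost may also have exponentially many competing plans. *Is a plan with linear feedback still the right parametrization when the dimension grows and the noise does not shrink?*

We show that it is, for a broad class of systems, provided the plan accounts for the noise. The class has a constant input matrix, quadratic control cost, noise in the inputs, and coordinatewise bounds on three derivatives. With $n$ coordinates, the benefit of feedback is of order $n\epsilon^2$ already in linear-quadratic problems, so this is the scale against which losses should be read. We prove three results.

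1. A plan with linear feedback has mean loss at most $Cn\epsilon^{8/3}\log^{1/3}(1/\epsilon)$ for all $\epsilon\le\epsilon_0$, where $C$ and $\epsilon_0$ do not depend on $n$ (Theorem 1). The mean is over an initial density with bounded variation per coordinate. The design is deterministic and uses no replanning. It gives disturbance feedback for a general input matrix, and state feedback when each coordinate has its own actuator.
2. The exponent $8/3$ is optimal for the class in every dimension (Theorem 2). Up to the logarithm, the worst mean loss per coordinate is therefore no larger for a network than for a scalar system.
3. Planning for the noiseless system can lose $cn\epsilon^2$ on average once $n\ge C\epsilon^{-4}$, with or without continuous exact replanning (Theorem 3).

Thus the gain can still be determined from the plan, but the plan cannot always be chosen independently of the noise. These results concern the quality of the parametrization. The deterministic design problem remains nonconvex, and we do not claim that a local solver finds its global minimum.

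Earlier guarantees fall into two groups. The first works in fixed dimension. Small-noise expansions go back to Fleming [2], and fourth-order suboptimality is shown in [1], [3], [4]. These results need a smooth noiseless value function near the optimal trajectory. Without that smoothness, Chaintron and Daudin [5] bound the difference between the noisy and noiseless values by order $n\epsilon^2\log(1/\epsilon)$ for uniformly convex Hamiltonians. That bound is too coarse to detect the benefit of feedback.

The second group is uniform in the dimension and assumes more structure. Localized feedback is near-optimal for linear-quadratic networks [6], [7], and distributed controls are near-optimal for convex problems with weak pairwise interactions [8]. In statistical mechanics, harmonic approximations uniform in the volume are known under single-well hypotheses [9], [10]. We know of no earlier $o(\epsilon^2)$ guarantee per coordinate for general nonconvex, strongly coupled systems.

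Several of our ingredients have precedents. Second-order noise corrections to a nominal cost appear in dual control [11] and self-reflective model predictive control [12]. Inflating the control weight is a standard regularization of differential dynamic programming [13], and disturbance feedback is standard in robust control [14]. Our variance estimate adapts two ideas from statistical mechanics: covariance decay under stochastic localization [15], and smoothing by a random field [16]. The main new step is a nonlinear completion of squares about a proximal point of the noiseless cost.

Section II states the problem. Section III compares arbitrary controls with local ones. Section IV gives the design and its guarantee, and Section V gives the two lower bounds.

## II. Problem Formulation

Consider
$$
dX_t=(f(X_t)+Bu_t)\,dt+\epsilon B\,dW_t,\qquad X_0=x\in\mathbb R^n, \tag{1}
$$
where $u_t\in\mathbb R^m$ and $W$ is a standard Brownian motion. A *control* is a progressively measurable, square-integrable process. A *plan* is a deterministic control. The cost is
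$$
J^\epsilon(u)=\mathbb E\Big[\int_0^T\big(l(X_t)+\tfrac12|u_t|^2\big)dt+c_T(X_T)\Big],
$$
and $V^\epsilon(x)$ is its infimum over all controls. The *loss* of $u$ is $J^\epsilon(u)-V^\epsilon(x)$. The noiseless cost is $J^0$, evaluated path by path when its argument is random.

A prime denotes transposition, $|\cdot|_p$ is the $\ell^p$ norm, and $|\cdot|=|\cdot|_2$. We write $\|\cdot\|$ for operator norms and for the norm of $L^2(0,T)$, whose inner product is $\langle\cdot,\cdot\rangle$. The Frobenius norm is $\|\cdot\|_F$. Set $\operatorname{Var}u=\mathbb E\|u-\mathbb Eu\|^2$.

For an array $M=(M_{i_1\dots i_k})$ of functions, define $[M]$ by fixing one index, summing $\sup_x|M_{i_1\dots i_k}(x)|$ over the others, and maximizing over the position and value of the fixed index. Hölder's inequality, with these suprema as weights, gives
$$
\sum_{i_1,\dots,i_k}\sup_x|M_{i_1\dots i_k}|\,|z^1_{i_1}|\cdots|z^k_{i_k}|\le[M]\prod_{j=1}^k|z^j|_{p_j}
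\quad\text{if }\sum_j\frac1{p_j}=1. \tag{2}
$$

**A1:** The functions $f,l,c_T$ are smooth, with bounded derivatives of every positive order. Moreover,
$$
\|B\|\le L,\qquad [D^jf],\ [D^jl],\ [D^jc_T]\le L\quad(j=1,2,3).
$$

Here $D^jf$ has $j+1$ indices. Derivatives beyond the third enter no estimate.

A1 holds with $L$ independent of $n$ for uniformly smooth local interactions on graphs of bounded degree, and for mean-field interactions. It covers the Allen–Cahn grid of [1] at fixed spacing and any domain size, actuated by the external field on patches. For this, the reaction term and state costs must be modified to grow linearly outside the physical range. The multiplicative temperature input of that model is not covered.

For a probability density $\rho$ of bounded variation, let
$$
\kappa(\rho)=\frac1n\sum_{i=1}^n\int|\partial_i\rho|.
$$
The uniform density on a unit cube has $\kappa=2$. Any initial law perturbed by independent $N(0,\sigma^2)$ errors has $\kappa\le1/\sigma$.

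Throughout, put
$$
\ell=\log(1/\epsilon),\qquad \lambda=\Lambda(\epsilon^2\ell)^{1/3}. \tag{3}
$$
The constants $C,c>0$ depend only on $L$ and $T$. In the lemmas and propositions they do not depend on $\Lambda$. We fix $\Lambda\ge1$ sufficiently large in terms of $L,T$. We then take $\epsilon\le\epsilon_0(L,T)$, so that in particular $\ell\ge1$ and $\epsilon\le\lambda\le1$.

## III. A Dimension-Free Comparison Principle

We show that every control of small variance is nearly matched by a plan with linear feedback. We then show that the optimal control has small variance on average.

### A. Expansion about a plan

Let $\bar u$ be a plan with noiseless trajectory $\bar x$. Set $A_t=Df(\bar x_t)$ and define the costate by
$$
-\dot{\bar p}_t=\nabla l(\bar x_t)+A_t'\bar p_t,\qquad \bar p_T=\nabla c_T(\bar x_T).
$$
By A1 and Gronwall's inequality, $|\bar p_t|_\infty\le C$.

To treat running and terminal costs together, let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit atom at $T$. Put $h_t=l+\bar p_t'f$ for $t<T$, and $h_T=c_T$. Define
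$$
\begin{aligned}
Q_t&=\nabla^2h_t(\bar x_t),\\
b_t(z)&=h_t(\bar x_t+z)-h_t(\bar x_t)-\nabla h_t(\bar x_t)'z,\\
r_t(z)&=f(\bar x_t+z)-f(\bar x_t)-A_tz.
\end{aligned}
$$
The quantities $[Dr_t]$, $[D^2r_t]$, $[D^2b_t]$ and $[D^3b_t]$ are at most $C$. By (2), $\|Q_t\|\le C$ and $|\nabla b_t(z)|\le C|z|$.

**Lemma 1.** *Let $\gamma=\bar u+B'\bar p$. If the control $\bar u+v$ produces the state $\bar x+\delta$, then*
$$
J^\epsilon(\bar u+v)=J^0(\bar u)+\mathbb E\Big[\langle\gamma,v\rangle+\tfrac12\|v\|^2+\int b_t(\delta_t)\,d\mu\Big]. \tag{4}
$$
*Without noise, the identity holds path by path.*

*Proof.* Integration by parts gives
$$
\bar p_T'\delta_T=\int_0^T\big[\bar p_t'(f(X_t)-f(\bar x_t)+Bv_t)-\nabla h_t(\bar x_t)'\delta_t\big]dt+\epsilon\int_0^T\bar p_t'B\,dW_t.
$$
Substitute this into $c_T(X_T)-c_T(\bar x_T)=\bar p_T'\delta_T+b_T(\delta_T)$ and add the difference of the running costs. ∎

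By (4), the second variation of $J^0$ at $\bar u$ is
$$
H[v]=\|v\|^2+\int z_t'Q_tz_t\,d\mu,\qquad \dot z=Az+Bv,\quad z_0=0.
$$
Call $\bar u$ *admissible* if $H[v]\ge-\frac\lambda2\|v\|^2$ for all $v$. Every local minimizer of $J^0$ is admissible.

For an admissible plan, consider the Riccati equation with control weight $1+\lambda$:
$$
-\dot P=Q+A'P+PA-\frac{PBB'P}{1+\lambda},\qquad P_T=Q_T,\qquad K=-\frac{B'P}{1+\lambda}. \tag{5}
$$
Define the centered Gaussian processes
$$
d\xi=(A+BK)\xi\,dt+\epsilon B\,dW,\quad \xi_0=0,\qquad k=K\xi,\qquad \eta=P\xi. \tag{6}
$$

**Lemma 2.** *For an admissible plan, (5) has a solution on $[0,T]$, and*
$$
-\frac C\lambda I\preceq P_t\preceq CI,\qquad \|\operatorname{Cov}\xi_t\|+\|\operatorname{Cov}\eta_t\|\le\frac{C\epsilon^2}\lambda. \tag{7}
$$

*Proof.* Suppose $P$ exists on $[t,T]$ and $\dot z=Az+Bv$ there. Completion of squares gives
$$
(1+\lambda)\int_t^T|v|^2ds+\int_{[t,T]}z'Qz\,d\mu=z_t'P_tz_t+(1+\lambda)\int_t^T|v-Kz|^2ds. \tag{8}
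$$
Extend $v$ by zero to $[0,t)$. By admissibility, the left side is at least
$$
\tfrac\lambda2\|v\|^2-C|z_t|\,\|v\|-C|z_t|^2.
$$
For $v=0$ it is at most $C|z_t|^2$. Minimizing over $v$ proves the bounds on $P_t$ and excludes blow-up.

Let $\Psi$ be the transition matrix of $A+BK$. For $w\in L^2$, put $z_t=\int_0^t\Psi(t,s)Bw_s\,ds$ and $v=Kz+w$. Then (8) at time zero gives $\frac\lambda2\|v\|^2\le2\|w\|^2$. Hence
$$
|z_t|\le C\|v\|\le C\lambda^{-1/2}\|w\|.
$$
The covariance of $\xi_t$ is $\epsilon^2$ times the product of the map $w\mapsto z_t$ with its adjoint. This proves its bound.

Finally, (5) and (6) give
$$
d\eta=-(Q\xi+A'\eta)\,dt+\epsilon PB\,dW,\qquad \eta_T=Q_T\xi_T. \tag{9}
$$
If $\Phi$ is the transition matrix of $A$, it follows that
$$
\eta_t=\mathbb E\Big[\int_{[t,T]}\Phi(s,t)'Q_s\xi_s\,d\mu(s)\,\Big|\,\mathcal F_t\Big].
$$
Testing against a unit vector and applying Minkowski's inequality bounds $\operatorname{Cov}\eta_t$. ∎

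Define the *noise correction* and the *corrected cost* of an admissible plan by
$$
\mathcal E(\bar u)=\frac12\int_0^T\operatorname{tr}(B'P_tB)\,dt,\qquad \mathcal S(\bar u)=J^0(\bar u)+\epsilon^2\mathcal E(\bar u). \tag{10}
$$
Let $\mathcal S^*(x)$ be the infimum of $\mathcal S$ over admissible plans. The functional $J^0$ is coercive and weakly lower semicontinuous, so it has a minimizer, which is admissible. Together with Lemma 2, this shows that $\mathcal S^*$ is finite.

### B. A nonlinear completion of squares

The largest coordinate of $\xi$ need not be small when $n$ is large. We therefore separate the exceptional coordinates. Let $s_0^2=C\epsilon^2/\lambda$, with $C\ge1$, be the covariance bound in (7), and put
$$
\theta=4s_0\sqrt\ell=C\Lambda^{-3/2}\lambda.
$$
Choosing $\Lambda$ large makes $\theta/\lambda$ as small as required. In particular, $\theta\le1$.

For a vector $w$, let $w^>$ retain the coordinates with $|w_i|>\theta$ and set the others to zero. A centered Gaussian variable $G$ of variance at most $s_0^2$ satisfies
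$$
\mathbb E[G^2;|G|>\theta]\le\sqrt6\,s_0^2e^{-\theta^2/(4s_0^2)}=\sqrt6\,s_0^2\epsilon^4
$$
by the Cauchy–Schwarz inequality. Hence
$$
\mathbb E|\xi_t^>|^2+\mathbb E|\eta_t^>|^2\le n\epsilon^2\theta^2. \tag{11}
$$

**Proposition 1.** *Let $\bar u$ be admissible and let $a$ be any control. Put $\mathcal N=\mathbb E\|a\|^2+\mathbb E\|k\|^2+n\epsilon^2$. Then*
$$
J^\epsilon(\bar u+k+a)=\mathbb EJ^0(\bar u+a)+\epsilon^2\mathcal E(\bar u)+\frac\lambda2\mathbb E\big[\|a\|^2-\|k+a\|^2\big]+\mathcal R, \tag{12}
$$
*where $|\mathcal R|\le C\theta\mathcal N$. No smallness of $a$ is required.*

*Proof.* Let $F$ be either $r_t$ or $\nabla b_t$. Apply (2) to $w-w^>$ with exponents $2,2,\infty$, and use the operator bound on $DF$ for $w^>$. This gives, for all $z,w$,
$$
|(DF(z)-DF(0))w|+|(DF(z)-DF(0))'w|\le C(\theta|z|+|w^>|). \tag{13}
$$

*Step 1: splitting the state.* Let $\bar x+\delta$ be the noisy state under $\bar u+k+a$. Let $\bar x+y$ be the noiseless state under $\bar u+a$, so that
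$$
\dot y=Ay+r(y)+Ba,\qquad y_0=0.
$$
Put $Z_t=|y_t|+|\xi_t|$. Since $d\xi=(A\xi+Bk)dt+\epsilon B\,dW$ and $\|B\|_F^2\le L^2n$, Gronwall's inequality gives $\sup_t\mathbb EZ_t^2\le C\mathcal N$.

The remainder $e=\delta-y-\xi$ starts at zero and solves
$$
\dot e=Ae+[r(y+\xi+e)-r(y+\xi)]+[r(y+\xi)-r(y)].
$$
The first bracket has norm at most $C|e|$. The second equals $\int_0^1Dr(y+s\xi)\xi\,ds$. Since $Dr(0)=0$, (13) bounds its norm by $C(\theta Z+|\xi^>|)$. By (11) and Gronwall's inequality,
$$
\sup_t\mathbb E|e_t|^2\le C\theta^2\mathcal N. \tag{14}
$$

*Step 2: splitting the cost.* We have $|b(\delta)-b(y+\xi)|\le C(Z+|e|)|e|$. Also,
$$
b(y+\xi)-b(y)-y'Q\xi-\tfrac12\xi'Q\xi=\int_0^1[\nabla b(y+s\xi)-Q(y+s\xi)]'\xi\,ds.
$$
By (13), the right side is at most $CZ(\theta Z+|\xi^>|)$ in absolute value. By (11) and (14), both errors have expectation at most $C\theta\mathcal N$.

Subtract the noiseless version of (4) from the noisy one. Since $\mathbb E\langle\gamma,k\rangle=0$,
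$$
\begin{aligned}
J^\epsilon(\bar u+k+a)-\mathbb EJ^0(\bar u+a)
={}&\mathbb E\Big[\langle a,k\rangle+\int y'Q\xi\,d\mu\Big]\\
&+\frac12\mathbb E\Big[\|k\|^2+\int\xi'Q\xi\,d\mu\Big]+O(\theta\mathcal N).
\end{aligned} \tag{15}
$$

*Step 3: orthogonality.* Apply Itô's formula to $y'\eta$ and $\xi'\eta$, using (9) and $B'\eta=-(1+\lambda)k$. The process $y$ is adapted and has finite variation, so
$$
\begin{aligned}
\mathbb E\Big[(1+\lambda)\langle a,k\rangle+\int y'Q\xi\,d\mu\Big]&=\mathbb E\int_0^Tr(y)'\eta\,dt,\\
\mathbb E\Big[(1+\lambda)\|k\|^2+\int\xi'Q\xi\,d\mu\Big]&=2\epsilon^2\mathcal E(\bar u).
\end{aligned}
$$
By (13), $|r(y)'\eta|\le C|y|(\theta|y|+|\eta^>|)$. The right side of the first identity is therefore $O(\theta\mathcal N)$. Substituting both identities into (15) proves (12). ∎

**Proposition 2.** *Every admissible plan satisfies*
$$
J^\epsilon(\bar u+k)\le\mathcal S(\bar u)+n\lambda\epsilon^2. \tag{16}
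$$
*Every control $u$ satisfies*
$$
J^\epsilon(u)\ge\mathcal S^*(x)-\lambda(\operatorname{Var}u+n\epsilon^2). \tag{17}
$$

*Proof.* Choose $\Lambda$ so that $|\mathcal R|\le\lambda\mathcal N/20$ in Proposition 1. Taking $a=0$ gives (16).

For (17), choose a plan $\bar u$ that globally minimizes
$$
w\longmapsto J^0(w)+\frac\lambda4\|w-\mathbb Eu\|^2.
$$
It exists by coercivity and weak lower semicontinuity. The second-order necessary condition says precisely that $\bar u$ is admissible.

Let $k$ be its feedback process. Put $a=u-\bar u-k$ and $d=\mathbb Eu-\bar u=\mathbb Ea$. Global minimality, applied to each realization of $\bar u+a$, gives
$$
\mathbb EJ^0(\bar u+a)\ge J^0(\bar u)+\frac\lambda4\|d\|^2-\frac\lambda4\operatorname{Var}a.
$$
Both $a$ and $k+a=u-\bar u$ have mean $d$. Hence
$$
\mathbb E\big[\|a\|^2-\|k+a\|^2\big]=\operatorname{Var}a-\operatorname{Var}u,
$$
$$
\mathcal N\le5\|d\|^2+3\operatorname{Var}a+2\operatorname{Var}u+n\epsilon^2.
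$$
Equation (12) now gives
$$
J^\epsilon(u)\ge\mathcal S(\bar u)+\frac\lambda4\big(\|d\|^2+\operatorname{Var}a\big)-\frac\lambda2\operatorname{Var}u-\frac\lambda{20}\mathcal N.
$$
The positive term absorbs the contributions of $d$ and $a$ to $\mathcal N$, which proves (17). ∎

*Remark 1.* Proposition 2 applies to any controller, including a trained neural network. If its action variance is $O(n\epsilon^2)$, a plan with linear feedback performs at least as well, up to $O(n\lambda\epsilon^2)$.

### C. Variance of the optimal control

**Proposition 3.** *There is a continuous function $\omega_0\ge1$, depending on the system and on $\epsilon$, such that the optimal control $u^*$ from $x$ satisfies*
$$
\operatorname{Var}u^*\le Cn\epsilon^2\omega_0(x).
$$
*For every density $\rho$ of bounded variation, $\int\omega_0\rho\,dx\le C(1+\kappa(\rho))$.*

*Proof.* Let $V(t,x)$ be the noisy value function from time $t$. The logarithmic transformation [17, Ch. VI] gives
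$$
V(t,x)=-\epsilon^2\log\mathbb E\exp\Big(-\epsilon^{-2}\Big[\int_t^Tl(Y_s)\,ds+c_T(Y_T)\Big]\Big), \tag{18}
$$
where $Y$ solves (1) with $u=0$ and $Y_t=x$. The bracket has bounded $x$-derivatives of every positive order, uniformly in the noise path. Hence $V$ has bounded spatial derivatives of every positive order, even if $B$ is singular. It solves
$$
\partial_tV+l+f'\nabla V-\tfrac12|B'\nabla V|^2+\tfrac{\epsilon^2}2\operatorname{tr}(B'\nabla^2VB)=0, \tag{19}
$$
and the optimal feedback is $-B'\nabla V$.

Fix a control and a noise path. The computation in Lemma 1 shows that shifting the initial state by $z$ changes the cost by $p'z+O(|z|^2)$, where $p$ is the pathwise costate and $|p|_\infty\le C$. Expectations and infima preserve the resulting Lipschitz and semiconcavity bounds. Thus, for some $C_0=C_0(L,T)$,
$$
|\nabla V|_\infty\le C_0,\qquad \nabla^2V\preceq C_0I. \tag{20}
$$

Along the optimal process, put $p_t=\nabla V(t,X_t)$ and $\Pi_t=\nabla^2V(t,X_t)$. Differentiating (19) once and twice gives
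$$
\begin{aligned}
dp&=-(\nabla l+Df'p)\,dt+\epsilon\Pi B\,dW,\\
d\Pi&=-\Big(\nabla^2l+\sum_ip_i\nabla^2f_i+Df'\Pi+\Pi Df-\Pi BB'\Pi\Big)dt+dM,
\end{aligned}
$$
where $M$ is a martingale. The matrix $\Gamma_t=C_0I-\Pi_t$ is positive semidefinite, so $|\operatorname{tr}(Df'\Gamma_t)|\le L\operatorname{tr}\Gamma_t$. Taking traces and expectations gives
$$
\frac d{dt}\mathbb E\operatorname{tr}\Gamma_t\le Cn+2L\,\mathbb E\operatorname{tr}\Gamma_t-\mathbb E\|\Pi_tB\|_F^2.
$$
Set $\omega_0(x)=1+n^{-1}\operatorname{tr}\Gamma_0$. Multiply by $e^{-2Lt}$, integrate, and use $\operatorname{tr}\Gamma_T\ge0$. We obtain
$$
\mathbb E\int_0^T\|\Pi_tB\|_F^2\,dt\le Cn\,\omega_0(x). \tag{21}
$$

Now read the equations for $(X,p)$ forward from the deterministic point $(x,\nabla V(0,x))$. Their drift is
$$
(x,p)\longmapsto\big(f(x)-BB'p,\ -\nabla l(x)-Df(x)'p\big).
$$
By (2), it is $C$-Lipschitz on $\{|p|_\infty\le C_0\}$. By (21), the martingale part has second moment at most $Cn\epsilon^2\omega_0(x)$. For an independent copy $(\tilde X,\tilde p)$, Gronwall's inequality therefore gives
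$$
\sup_t\mathbb E|p_t-\tilde p_t|^2\le Cn\epsilon^2\omega_0(x).
$$
Since $u^*=-B'p$, this proves the variance bound.

Finally, integration by parts and (20) give
$$
\int\omega_0\rho\,dx=1+C_0+\frac1n\sum_i\int\partial_iV(0,\cdot)\,\partial_i\rho\le1+C_0+C_0\kappa(\rho).\qquad∎
$$

## IV. Local Feedback with a Corrected Plan

### A. The design

> **Algorithm 1.** The initial state $x$ and the noise level $\epsilon$ are given.
>
> ***Open-loop design.*** Find an admissible plan $\bar u$ with $\mathcal S(\bar u)\le\mathcal S^*(x)+n\lambda\epsilon^2$.
>
> ***Closed-loop design.*** Compute $K$ from (5) along that plan. Apply $u_t=\bar u_t+K_t\xi_t$, where
> $$d\xi=(A+BK)\xi\,dt+\big[dX-(f(X)+Bu)\,dt\big],\qquad \xi_0=0.$$

The design uses only noiseless trajectories and the Jacobians and Hessians along them, as does the Riccati design in [1]. The bracket is the measured disturbance $\epsilon B\,dW$, so this filter realizes (6). If $f$ is affine, then $\xi=X-\bar x$.

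### B. State feedback

With one actuator per coordinate, the filter is unnecessary for nonlinear $f$ as well.

**Lemma 3.** *Let $B=I$, and let $\bar u,K$ be given by Algorithm 1. Let $\tilde K$ be a deterministic measurable gain with $\sup_t\|\tilde K_t-K_t\|\le\epsilon$. Then $u_t=\bar u_t+\tilde K_t(X_t-\bar x_t)$ satisfies*
$$
J^\epsilon(u)\le\mathcal S(\bar u)+n\lambda\epsilon^2.
$$

*Proof.* The matrix $K$ is symmetric and solves
$$
\dot K=\frac Q{1+\lambda}-A'K-KA-K^2.
$$
Its largest eigenvalue $\sigma$ satisfies $\dot\sigma\le C+2L|\sigma|-\sigma^2$ almost everywhere. For a sufficiently large $C_1=C_1(L,T)$, this gives $\dot\sigma\le-(\sigma-C_1)^2$ whenever $\sigma\ge C_1$. Lemma 2 gives $\sigma_0\le C/\lambda$ and $K_t\succeq-CI$. Consequently,
$$
\|K_t\|\le C+\frac1{\tau_t},\qquad \tau_t=t+c\lambda, \tag{22}
$$
and the same bound holds for $\tilde K$. Note that $\int_0^Tdt/\tau_t\le C\min(\ell,\lambda^{-1/2})$.

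It follows that $\|\Psi(t,s)\|\le C\tau_t/\tau_s$, and hence $\|\operatorname{Cov}\xi_t\|\le C\epsilon^2\tau_t^2/\lambda$. Put $\mathcal N_0=\mathbb E\|k\|^2+n\epsilon^2$. By (2) with exponents $2,4,4$ and the Gaussian fourth moment,
$$
\mathbb E|r_t(\xi_t)|^2\le C\,\mathbb E|\xi_t|_4^4\le C\frac{\epsilon^2\tau_t^2}\lambda\,\mathcal N_0.
$$
The error $e=X-\bar x-\xi$ solves
$$
\dot e=(A+\tilde K)e+[r(\xi+e)-r(\xi)]+r(\xi)+(\tilde K-K)\xi.
$$
By (22) and Gronwall's inequality,
$$
|e_t|\le C\tau_t\int_0^t\frac{|r_s(\xi_s)|+\epsilon|\xi_s|}{\tau_s}\,ds.
$$
The applied control is $\bar u+k+a$ with $a=\tilde Ke+(\tilde K-K)\xi$. Minkowski's inequality now gives
$$
\mathbb E\|a\|^2\le C\frac{\epsilon^2}\lambda\,\mathcal N_0\le C\frac{\theta^2}\ell\,\mathcal N_0. \tag{23}
$$

We next bound $\gamma$. By (4), every $v$ satisfies
$$
J^0(\bar u+v)\le J^0(\bar u)+\langle\gamma,v\rangle+C\|v\|^2. \tag{24}
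$$
Minimizing the right side gives $\|\gamma\|^2\le C(J^0(\bar u)-\min J^0)$. Bound (22) holds for every admissible plan, so $|\mathcal E|\le Cn\ell$ for all such plans. Comparing $\mathcal S(\bar u)$ with its value at a minimizer of $J^0$ gives $\|\gamma\|^2\le Cn\epsilon^2\ell$.

By (23) and (24), $\mathbb EJ^0(\bar u+a)\le J^0(\bar u)+C\theta\mathcal N_0$. Also $|\mathbb E\langle a,k\rangle|\le C\theta\mathcal N_0$. Proposition 1 therefore gives
$$
J^\epsilon(u)\le\mathcal S(\bar u)-\frac\lambda2\mathbb E\|k\|^2+C\theta\mathcal N_0.
$$
Choosing $\Lambda$ so that $C\theta\le\lambda/2$ completes the proof. ∎

### C. Decentralized feedback

Call the system *local* on a graph with vertices $1,\dots,n$ if $\partial_jf_i$, $\partial_{ij}l$ and $\partial_{ij}c_T$ vanish whenever $i$ and $j$ are at distance greater than one. A matrix has *range* $q$ if its entries vanish between vertices at distance greater than $q$. The same definition applies to operators on vector-valued functions of time. Ranges add under composition.

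**Lemma 4.** *Suppose that $B=I$ and the system is local. For every admissible plan there is a gain $\tilde K$ of range at most $C\ell^2/\lambda$ with $\sup_t\|\tilde K_t-K_t\|\le\epsilon$.*

*Proof.* Write the left side of (8) as
$$
z_t'M_{00}z_t+2\langle v,M_{10}z_t\rangle+\langle v,M_{11}v\rangle.
$$
The three blocks have norm at most $C$, and $M_{11}\succeq\frac\lambda2I$. Minimizing over $v$ gives
$$
P_t=M_{00}-M_{10}'M_{11}^{-1}M_{10}.
$$
The blocks are built from $Q$ and $\Phi$. Here $Q$ has range two and $A$ has range one. Truncate the Peano–Baker series of $\Phi$ after $\lceil C\ell\rceil$ terms. Its $j$th term has norm at most $(LT)^j/j!$. The resulting blocks $\tilde M_{ij}$ therefore have range $C\ell$ and error at most $\epsilon^5$.

For small $\epsilon$, we have $\frac\lambda4I\preceq\tilde M_{11}\preceq C_2I$ with $C_2=C_2(L,T)$. Its inverse differs from $M_{11}^{-1}$ by at most $8\epsilon^5/\lambda^2\le8\epsilon^3$. Truncating
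$$
\tilde M_{11}^{-1}=C_2^{-1}\sum_{j\ge0}(I-\tilde M_{11}/C_2)^j
$$
after $\lceil C\ell/\lambda\rceil$ terms adds an error of at most $\epsilon^3$. We obtain $\tilde P_t$, measurable in $t$, of range $C\ell^2/\lambda$ and with $\|\tilde P_t-P_t\|\le C\epsilon^3\le\epsilon$. Take $\tilde K=-\tilde P/(1+\lambda)$. ∎

### D. Near-optimality

**Theorem 1.** *Assume A1. There are constants $\Lambda,\epsilon_0,C$, depending only on $L$ and $T$, with the following property. For all $n,m$ and $0<\epsilon\le\epsilon_0$, the control given by Algorithm 1 satisfies*
$$
J^\epsilon(u)-V^\epsilon(x)\le n\,\epsilon^{8/3}\log^{1/3}(1/\epsilon)\,\omega(x). \tag{25}
$$
*Here $\omega$ is a continuous function, depending on the system and on $\epsilon$, such that*
$$
\int\omega\rho\,dx\le C(1+\kappa(\rho))
$$
*for every initial density $\rho$ of bounded variation. In addition:*

*(a) The right side of (25) bounds $|V^\epsilon(x)-\mathcal S^*(x)|$.*

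*(b) If $B=I$, then (25) holds for the state feedback $u_t=\bar u_t+K_t(X_t-\bar x_t)$.*

*(c) If $B=I$ and the system is local, then (25) holds for a linear state feedback about $\bar u$ whose gain has range at most $C\epsilon^{-2/3}\log^2(1/\epsilon)$.*

*Proof.* By (16) and Lemmas 3 and 4, each listed control satisfies
$$
V^\epsilon(x)\le J^\epsilon(u)\le\mathcal S^*(x)+2n\lambda\epsilon^2.
$$
Applying (17) to $u^*$ and using Proposition 3 gives
$$
V^\epsilon(x)\ge\mathcal S^*(x)-Cn\lambda\epsilon^2\omega_0(x).
$$
Substitute (3) and take $\omega$ to be a constant multiple of $\omega_0$. ∎

*Remark 2.* By (18), part (a) is a Laplace approximation whose mean error per coordinate is independent of the dimension, with no assumption on the number or degeneracy of the minimizers. By part (c), on a grid and at a fixed noise level, the gain needs only $O(n)$ nonzero entries at each time.

## V. Lower Bounds

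Both examples have $f=0$, $l=0$, $B=I$ and $T=1$. The initial state is uniform on $[-\frac12,\frac12]^n$, so $\kappa=2$.

Let $\pi_x$ be the probability law with density proportional to
$$
\exp\Big(-\epsilon^{-2}\big[c_T(\zeta)+\tfrac12|\zeta-x|^2\big]\Big).
$$
The entropy bound for Brownian motion with drift [18] states that every control satisfies
$$
\tfrac12\mathbb E\|u\|^2\ge\epsilon^2\operatorname{KL}\big(\operatorname{Law}X_1\,\|\,N(x,\epsilon^2I)\big).
$$
Together with (18), this gives
$$
J^\epsilon(u)-V^\epsilon(x)\ge\epsilon^2\operatorname{KL}(\operatorname{Law}X_1\,\|\,\pi_x). \tag{26}
$$

### A. Optimality of the exponent

Since $f=0$, every plan with linear feedback produces a Gaussian terminal state. This includes all the controls in Theorem 1.

**Theorem 2.** *There are absolute constants $L,c>0$ with the following property. For every $n$ and every sufficiently small $\epsilon$, some terminal cost satisfying A1 forces every control with Gaussian terminal state to have loss at least*
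$$
c\,\epsilon^2\,\#\{i:|x_i|\le\epsilon^{2/3}/2\}.
$$
*The mean loss is thus at least $cn\epsilon^{8/3}$, even if the plan and the gain depend arbitrarily on $x$.*

*Proof.* Let $h=\epsilon^{2/3}$. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. Take $c_T(\zeta)=\sum_i\psi(\zeta_i)$, where
$$
\psi(y)=\chi(y)\Big[-\frac{1-h}2y^2+h^3\cos(y/h)\Big].
$$
The first three derivatives of $\psi$ are bounded independently of $h$. Also, $\psi(y)+y^2/2\ge hy^2/2-h^3$ for all $y$.

The law $\pi_x$ is a product. For a coordinate with $|x_i|\le h/2$, substitute $\zeta_i=x_i/h+hz$. The unnormalized density of $z$ is
$$
\exp\big(-z^2/2-\cos(z+\varphi)\big),\qquad \varphi=x_i/h^2, \tag{27}
$$
for $|z|\le1/(2h)$, and is at most $e^{1-z^2/2}$ elsewhere. As $h\to0$, its law approaches the law defined by (27) on all of $\mathbb R$, in total variation and uniformly in $x_i$.

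As $\varphi$ varies, the latter laws form a compact family containing no Gaussian. The Gaussian laws, including point masses, form a closed set. The two families are therefore at positive distance in total variation. By Pinsker's inequality, each Gaussian law has relative entropy at least $c$ with respect to the $i$th marginal of $\pi_x$.

Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Now apply (26). Each event $|x_i|\le h/2$ has probability $h$, which gives the mean bound. ∎

*Remark 3.* At $x=0$ the loss is at least $cn\epsilon^2$, so the average in Theorem 1 cannot be replaced by a supremum. The cost in Theorem 2 depends on $\epsilon$. It establishes optimality for the class A1, and leaves room for a larger exponent under uniform bounds on more derivatives.

### B. Failure of the noiseless plan

By *continuous replanning* we mean a control that, at each time, equals the initial action of a globally optimal noiseless plan from the current state.

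**Theorem 3.** *There are absolute constants $L,C,\epsilon_1>0$ and, for each even $n$, a terminal cost satisfying A1 and independent of $\epsilon$, with the following property. Let $0<\epsilon\le\epsilon_1$ and $n\ge C\epsilon^{-4}$. For a set of initial states of probability at least $1/3$, the optimal noiseless trajectory $\bar x$ is unique, and each of the following has loss at least $n\epsilon^2/50$:*

*(a) every control with $\mathbb E|X_1-\bar x_1|^2\le n/64$, including the noiseless optimal plan with its Riccati feedback;*

*(b) continuous replanning.*

*Proof.* Write $n=2N$, $x=(z,y)\in\mathbb R^N\times\mathbb R^N$, and $s(x)=N^{-1}\sum_iz_i$. Let
$$
\phi(y)=-\tfrac12\cos y,\qquad \phi_0(y)=\min_w\big[\phi(w)+\tfrac12(w-y)^2\big],
$$
and let $\bar\phi$ be the mean of $\phi_0$ on $[-\frac12,\frac12]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to zero for $s\le-\frac12$ and to one for $s\ge\frac12$. Define
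$$
c_+=\sum_i\big(-z_i+\phi(y_i)-\bar\phi\big),\qquad c_-=\sum_iz_i,\qquad c_T=\chi(s)c_++(1-\chi(s))c_-.
$$
A derivative of $c_T$ of order $j$ in $z$ alone is $O(N^{1-j})$. A derivative of order $j$ in $z$ and positive order in $y$ is $O(N^{-j})$, and vanishes unless all its $y$-indices coincide. Thus A1 holds with an absolute $L$.

*Step 1: the noiseless choice.* Put
$$
U_\pm(t,x)=\min_\zeta\Big[c_\pm(\zeta)+\frac{|\zeta-x|^2}{2(1-t)}\Big],\qquad D=U_--U_+.
$$
Both minimizations are strictly convex, and their minimizers have $s(\zeta)=s(x)\pm(1-t)$. The cost $c_T$ is a pointwise convex combination of $c_+$ and $c_-$. The plus plan is therefore the unique noiseless optimum whenever
$$
D(t,x)>0\quad\text{and}\quad s(x)+1-t\ge\tfrac12. \tag{28}
$$
At time zero,
$$
D(0,x)=\sum_i\big(2z_i-\phi_0(y_i)+\bar\phi\big).
$$
The summands are independent, identically distributed and centered, with variance in $[\frac13,1]$. By the central limit theorem, for large $N$ the event
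$$
1\le D(0,x)\le2\sqrt N,\qquad |s(x)|\le\tfrac14
$$
has probability at least $1/3$. Fix $x$ in this event. Then (28) holds at time zero, and $s(\bar x_1)\ge\frac34$.

*Step 2: the noisy choice.* Let $G$ be a standard Gaussian vector and put $Z_\pm=\mathbb E\exp(-c_\pm(x+\epsilon G)/\epsilon^2)$. Then $Z_-=e^{-U_-(0,x)/\epsilon^2}$.

The integral $Z_+$ factors over the coordinates. The minimizer $w_i$ defining $\phi_0(y_i)$ lies in $[-\frac12,\frac12]$. By the one-dimensional Laplace method, uniformly in $|y_i|\le\frac12$,
$$
\mathbb E\exp\Big(-\frac{\phi(y_i+\epsilon G_i)-\phi_0(y_i)}{\epsilon^2}\Big)\longrightarrow\big(1+\tfrac12\cos w_i\big)^{-1/2}<0.85.
$$
Hence $Z_+\le0.9^Ne^{-U_+(0,x)/\epsilon^2}$ for small $\epsilon$.

Let $\mathcal A=\{s\ge\frac12\}$. The Gaussian law tilted by $c_-$ gives mass at least $\frac12$ to $\{s\le-\frac12\}$, where $c_T=c_-$. Therefore
$$
\pi_x(\mathcal A)\le\frac{2Z_+}{Z_-}\le2\cdot0.9^N\,e^{2\sqrt N/\epsilon^2}.
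$$
If a control has $\mathbb P(X_1\in\mathcal A)\ge\frac12$, then (26) and the data-processing inequality bound its loss below by
$$
\epsilon^2\Big[\tfrac12\log\frac1{\pi_x(\mathcal A)}-\log2\Big]\ge\frac{N\epsilon^2}{25}=\frac{n\epsilon^2}{50},
$$
provided $n\ge C\epsilon^{-4}$.

*Step 3: both classes of controls end in $\mathcal A$.* In case (a), Chebyshev's inequality gives
$$
\mathbb P(X_1\notin\mathcal A)\le\frac{16\,\mathbb E|X_1-\bar x_1|^2}N\le\frac12.
$$
The Riccati feedback belongs to this class for $\epsilon\le\frac18$. Indeed, $\nabla^2c_T(\bar x_1)\succeq0$, so its gain is negative semidefinite and $\mathbb E|X_1-\bar x_1|^2\le n\epsilon^2$.

In case (b), the control is $-\nabla U_+$ until (28) first fails. Both $U_\pm$ solve $\partial_tU=\frac12|\nabla U|^2$. Until that time, therefore,
$$
dD=\big(\tfrac12|\nabla D|^2+\tfrac{\epsilon^2}2\Delta D\big)dt+\epsilon\nabla D'\,dW.
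$$
Since $\partial_{z_i}D=2$ and $|\partial_{y_i}^2D|\le1$, we have $|\nabla D|^2\ge4N$ and $|\Delta D|\le N$. By Itô's formula, the stopped process $e^{-D/(2\epsilon^2)}$ is a supermartingale. The first condition in (28) thus causes a failure with probability at most $e^{-1/(2\epsilon^2)}$.

Over the same interval, $s(X_t)+1-t$ is a Brownian motion with variance rate $\epsilon^2/N$, started at a point no smaller than $\frac34$. The second condition causes a failure with probability at most $16\epsilon^2/N$. For small $\epsilon$ the two probabilities sum to at most $\frac12$, so $\mathbb P(X_1\in\mathcal A)\ge\frac12$. ∎

Theorem 1 applies to these same systems. For small $\epsilon$ and large $n$, one corrected plan with linear state feedback therefore has smaller mean cost than continuous exact replanning of the noiseless problem.

## VI. Conclusion

For finite-horizon systems satisfying A1, with small input noise and a dispersed initial state, nonlinear feedback improves on the best plan with linear feedback by only $o(\epsilon^2)$ per coordinate, uniformly in the dimension. The worst-case mean loss has exponent $8/3$. The stochastic problem reduces, to this accuracy, to one deterministic problem: minimize the nominal cost plus the Riccati correction (10). The correction matters because a large system can have plans of nearly equal nominal cost and different sensitivity to noise.

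The constants may grow exponentially with the horizon. State-dependent input matrices and noise in unactuated directions are not covered. We also leave open whether plain state feedback attains the bound for underactuated nonlinear systems, and whether the logarithm is necessary.
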